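\documentclass[a4paper,11pt,abstract=on]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,mathtools,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\fro}{\mathrm{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Solving Linear Systems without the Adjoint: Nearly Tight Matrix--Vector Bounds in Terms of $\ell_p$ Condition Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm that can multiply by $A\in\RR^{d\times d}$, but not by $A^\tT$, may need order $d$ products to solve $Ax=b$, even if the Euclidean condition number of $A$ is one. We show that this obstruction depends on the norm. Given a bound $\kappa$ on the condition number in the maximum norm or in the $1$-norm, a randomized algorithm reaches relative error $\varepsilon$ with $O(\kappa\log^3 d\,\log(d/\varepsilon))$ forward products. No sparsity, symmetry or information on the eigenvalues is assumed. For a bound $\kappa$ in the $p$-norm, the worst-case number of products is $\min\{d,\kappa d^{2/p^*}\}$ up to logarithmic factors, where $p^*=\max\{p,p/(p-1)\}$. If $1<p<\infty$, the lower bound requires $\kappa\ge100p^*$. For nonnegative matrices with Euclidean condition number at most $\kappa$, the number is $\min\{d,\kappa^2\}$ up to logarithmic factors. All results assume exact arithmetic and count only products with $A$.
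\end{abstract}

\textbf{Keywords.} adjoint-free methods $\cdot$ linear systems $\cdot$ matrix--vector complexity $\cdot$ condition number $\cdot$ randomized algorithms

\textbf{MSC.} 65F10 $\cdot$ 65F35 $\cdot$ 65Y20 $\cdot$ 68W20

\section{Introduction}

We study the solution of a nonsingular linear system
\begin{equation}\label{eq:system}
Ax=b,\qquad A\in\RR^{d\times d},
\end{equation}
when the matrix is available only through forward products $v\mapsto Av$. Such access is typical of Jacobian-free Newton methods and of simulation codes that come without a matched adjoint. Bresch, Melnyk, Schoen and Steidl \cite{BMSS} showed that generalized Rayleigh quotients can be maximized in this setting, with neither an adjoint nor an inverse. The known rates for their method deteriorate with the dimension \cite{BMSS,BM}. This leads to a more basic question about the two operations they avoid. If the adjoint is missing, when can the inverse be applied at a cost that is nearly independent of $d$?

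Let $\kappa_p(A)\coloneqq\|A\|_p\|A^{-1}\|_p$. With the adjoint, conjugate gradients on the normal equations solves \eqref{eq:system} to residual accuracy $\varepsilon$ in $O(\kappa_2(A)\log(1/\varepsilon))$ products. Without it, GMRES needs $d$ steps already for a cyclic shift \cite{NRT}, and the rates for random descent \cite{LST} also depend on the dimension. Derezi\'nski, Epperly and Meyer \cite{DEM} proved that every adjoint-free algorithm needs order $d$ products on some matrices with $\kappa_2(A)=1$. Further barriers are given in \cite{HHT}.

Positive results use additional structure. Chen, Epperly, Mahoney, Meyer and Urschel \cite{CEMMU} argue that adjoint-free methods call for new complexity parameters, and they determine the complexity for normal matrices whose eigenvalues avoid a sector. Probing methods recover the matrix itself, using sparsity \cite{ACK,MR}, an expansion in a few known matrices \cite{CD}, or local information on its row space \cite{GO}. Recovery is too much to ask for in general. For example, $A=I_d+e_1z^\tT$ with $\|z\|_1\le\frac12$ has $\kappa_\infty(A)\le3$, but each product reveals only one number about $z$.

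In this paper, we show that a condition number alone does control the adjoint-free complexity, provided that it is measured in a suitable norm. If $\kappa_\infty(A)\le\kappa$ or $\kappa_1(A)\le\kappa$ for a known $\kappa$, then
\[
O\bigl(\kappa\,\log^3 d\,\log(d/\varepsilon)\bigr)
\]
forward products give relative error $\varepsilon$ with probability at least $1-1/d$. The matrix may be dense, and its spectrum may surround the origin. The same algorithm, together with lower bounds for all adaptive randomized algorithms, determines the following worst-case numbers of products up to logarithmic factors in $d$, $\kappa$ and $1/\varepsilon$. Here $\varepsilon\le\frac12$, $\kappa\ge2$ and $p^*\coloneqq\max\{p,p/(p-1)\}$.
\begin{center}
\begin{tabular}{ll}
\toprule
class of matrices & forward products\\
\midrule
$\kappa_p(A)\le\kappa$, where $p\in\{1,\infty\}$ & $\min\{d,\kappa\}$\\
$\kappa_p(A)\le\kappa$, where $1<p<\infty$ and $\kappa\ge100p^*$ & $\min\{d,\kappa d^{2/p^*}\}$\\
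$A\ge0$ entrywise and $\kappa_2(A)\le\kappa$ & $\min\{d,\kappa^2\}$\\
\bottomrule
\end{tabular}
\end{center}
Thus $p=2$ is the only exponent for which a bounded condition number can force order $d$ products. The upper bound extends to Skeel's condition number and to known polyhedral norms with polynomially many facets. These results concern the number of products in exact arithmetic. The algorithm solves convex programs of polynomial size between products, and its constants are large. We make no claim about its practical speed or its behavior under rounding.

The algorithm alternates between two steps. One fits a model of $A$ and reduces the residual, and the other fits a model of $A^{-1}$ and reduces the error. The models need to be accurate only on the vectors to which they are applied. With $k$ samples, each step gains a factor of about $k^{-1/2}$, so that $k\approx\kappa$ suffices. The samples come from auxiliary systems with known solutions, among which the given system is hidden.

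Several ingredients have precedents. The division into two steps follows the smoothing and approximation properties of multigrid theory \cite{Hac}. Fitting an inverse to pairs $(Av,v)$ occurs in secant methods and in matrix probing \cite{CD}. The first step uses the potential argument of the $p$-norm algorithms in online learning \cite{Gen}, and both steps use Gordon's escape theorem \cite{Gor}. Hiding an instance among random ones is a form of random self-reduction \cite{BLR}.

\paragraph{Outline of the Paper}
Section~\ref{sec:prelim} fixes the assumptions and collects two tools. The algorithm is stated in Section~\ref{sec:alg}. We prove the convergence of its inner iteration in Section~\ref{sec:conv} and count the products in Section~\ref{sec:upper}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:quot} returns to generalized quotients. Three standard probabilistic lemmas are proved in Appendix~\ref{sec:proofs}.

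\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$. We write $\|\cdot\|_p$ for the $\ell_p$ norm and its operator norm, $\|\cdot\|\coloneqq\|\cdot\|_2$, and $\|\cdot\|_\fro$ for the Frobenius norm. Absolute values and inequalities are understood entrywise. For a matrix $T$, let $[T]$ be the vector of the Euclidean norms of its rows. The triangle inequality gives
\begin{equation}\label{eq:rows}
[T+T']\le[T]+[T'],\qquad [MT]\le|M|\,[T].
\end{equation}
A \emph{Gaussian matrix} has independent $\cN(0,1)$ entries. An \emph{adjoint-free algorithm} receives $b$, chooses vectors $v$ adaptively and possibly at random, and is told $Av$. Its cost is the maximal number of such products.

\subsection{Condition Numbers}

All our upper bounds follow from one assumption. On a first reading, one may take $n=d$ and $E=F=I_d$, so that $P=A$ and $Q=A^{-1}$.

\begin{assumption}\label{ass}
The algorithm is given $\kappa\ge1$ and $E,F\in\RR^{n\times d}$ with $E^\tT E=I_d$. The matrix $A$ is invertible, and there are $P,Q\in\RR^{n\times n}$ with
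\[
FA=PE,\qquad EA^{-1}=QF,
\]
which satisfy at least one of the following conditions:
\begin{itemize}
\item[\textup{a)}] $\bigl\||Q||P|\bigr\|_p\le\kappa$ for some $p\in[1,\infty]$;
\item[\textup{b)}] $\|Q\|\,\bigl\||P|\bigr\|\le\sqrt\kappa$;
\item[\textup{c)}] $\bigl\||Q|\bigr\|\,\|P\|\le\sqrt\kappa$.
\end{itemize}
\end{assumption}

The algorithm does not know $P$, $Q$ or which condition holds. Note that $n\ge d$ and that $F$ is injective. Every $M\in\RR^{n\times n}$ satisfies $\|M\|\le\sqrt n\|M\|_p$ and $\||M|\|\le\sqrt n\|M\|$. Hence, in all three cases,
\begin{equation}\label{eq:crude}
\bigl\||Q||P|\bigr\|\le\sqrt n\,\kappa .
\end{equation}
We fix the parameters
\begin{equation}\label{eq:param}
\begin{gathered}
\ell\coloneqq\lceil\log(4n)\rceil,\qquad
k\coloneqq\lceil2^{18}\ell^2\kappa\rceil,\qquad
N\coloneqq\lceil14\log_2n\rceil,\qquad
m\coloneqq2kN+1,\\
q\coloneqq\frac{\ell}{\ell-1},\qquad
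\delta\coloneqq\sqrt{\frac{32\ell}{k}},\qquad
\eta\coloneqq\frac{64\ell}{\sqrt k}.
\end{gathered}
\end{equation}
Then $\ell\ge2$, $n^{1/\ell}\le e$, $\delta\le4\ell/\sqrt k$ and $\eta\le1/(8\sqrt\kappa)$.

\subsection{Gaussian Sketches and Uniform Convexity}

Let $T\in\RR^{d\times m}$ and $G\in\RR^{m\times k}$, and put $w\coloneqq2[ETG]/\sqrt k$. We call $G$ \emph{good for $T$} if
\begin{equation}\label{eq:G1}
[ET]\le w\le3[ET]
\end{equation}
and if, for all $c,h\in\RR^n$, the row vector $f=c^\tT ET+h^\tT FAT$ satisfies
\begin{equation}\label{eq:G2}
fG=0\quad\Longrightarrow\quad \|f\|\le\delta\bigl(|c|^\tT[ET]+|h|^\tT[FAT]\bigr).
\end{equation}
In words, a linear relation with small coefficients that holds on the sketch holds approximately on the whole matrix. The next lemma is proved in Appendix~\ref{sec:proofs}. Its bound does not depend on $m$, which will be essential.

\begin{lemma}\label{lem:good}
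For fixed $T$, a Gaussian matrix $G$ is good with probability at least $1-(2n+1)e^{-k/8}$.
\end{lemma}

For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$, see \cite{BCL}. Therefore, if $y$ minimizes $\|\cdot\|_q$ on an affine subspace that contains $y'$, then our choice of $q$ gives
\begin{equation}\label{eq:convex}
\|y'-y\|_q^2\le\ell\,\bigl(\|y'\|_q^2-\|y\|_q^2\bigr).
\end{equation}

\section{New Adjoint-Free Algorithm}\label{sec:alg}

We begin with an easier problem, in which some information on the solution is supplied. A matrix $T\in\RR^{d\times m}$ is unknown. We are given $Y=AT$, a Gaussian matrix $G\in\RR^{m\times k}$ and the sketch $S=TG$, and we look for an approximation $U$ of $T$. Algorithms~\ref{alg:res} and~\ref{alg:err} compute such approximations. All their subproblems are convex. If a subproblem has several solutions, we take the one of least Frobenius norm, and if it has none, we take zero.

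\begin{algorithm}[ht]
\caption{Residual step with input $Y,G,S$}\label{alg:res}
\begin{algorithmic}[1]
\State Set $w\coloneqq2[ES]/\sqrt k$ and $W\coloneqq\operatorname{diag}(w)$
\For{$s=1,\dots,k$}
\State Choose $P_s\in\RR^{n\times n}$ so that each row of $P_sW$ has minimal $\ell_q$ norm subject to
\[
P_sES=FYG,\qquad P_sEz_r=FAz_r\quad(r<s)
\]
\State Find $U_s\in\RR^{d\times m}$ with
\[
[EU_s]\le w,\qquad [FY-P_sEU_s]\le\delta\bigl(|P_s|w+[FY]\bigr)
\]
\State Sample $\gamma_s\sim\cN(0,I_m)$, set $z_s\coloneqq U_s\gamma_s$ and query $Az_s$
\EndFor
\State \Return $U\coloneqq\frac1k\sum_{s=1}^kU_s$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Error step with input $Y,G,S$}\label{alg:err}
\begin{algorithmic}[1]
\State Set $w\coloneqq2[ES]/\sqrt k$
\State Choose $H\in\RR^{n\times n}$ so that each entry of $|H|[FY]$ is minimal subject to $HFYG=ES$
\State \Return $U\in\RR^{d\times m}$ with
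\[
[EU]\le w,\qquad [EU-HFY]\le\delta\bigl(|H|[FY]+w\bigr)
\]
\end{algorithmic}
\end{algorithm}

The minimization problems for $P_s$ and $H$ separate over the rows. Algorithm~\ref{alg:res} tests each candidate $U_s$ with one product and adds the outcome to the data for the next model. Algorithm~\ref{alg:err} uses no products.

For an unknown $X\in\RR^{d\times m}$ and matrices $G_1,\dots,G_{2N}\in\RR^{m\times k}$, the \emph{block iteration} starts from $\widehat X=0$ and $Y=AX$. In step $t=1,\dots,2N$, it calls Algorithm~\ref{alg:res} if $t$ is odd and Algorithm~\ref{alg:err} if $t$ is even, with the input
\[
Y,\qquad G_t,\qquad S=XG_t-\widehat XG_t .
\]
It then updates $\widehat X\leftarrow\widehat X+U$ and $Y\leftarrow Y-AU$, which takes $m$ products. Thus each call is made for the current error $T=X-\widehat X$. The iteration needs $AX$ and the sketches $XG_t$, and it uses $N(k+2m)$ products.

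The sketches have $m-1$ columns in total, so they leave one direction $\theta\in\RR^m$ unseen. Algorithm~\ref{alg:main} places the solution of \eqref{eq:system} in this direction.

\begin{algorithm}[ht]
\caption{Adjoint-free solver for $Ax=b$ with $b\ne0$}\label{alg:main}
\begin{algorithmic}[1]
\State Sample $g$ uniformly from $\mathbb S^{d-1}$, query $Ag$, and set
\[
\sigma\coloneqq n^5\max_i\frac{|(Fb)_i|}{|(FAg)_i|},
\]
\Statex \hspace{\algorithmicindent}where $i$ runs over the nonzero rows of $F$
\State Sample Gaussian matrices $Z\in\RR^{d\times m}$ and $G_1,\dots,G_{2N}\in\RR^{m\times k}$, and query $AZ$
\State From $G_1,\dots,G_{2N}$, compute a unit vector $\theta\in\RR^m$ with $\theta^\tT G_t=0$ for all $t$
\State Run the block iteration for $X\coloneqq Z+\sigma^{-1}x\theta^\tT$, using
\[
AX=AZ+\sigma^{-1}b\theta^\tT,\qquad XG_t=ZG_t
\]
\State \Return $\hat x\coloneqq\sigma(\widehat X-Z)\theta$
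\end{algorithmic}
\end{algorithm}

\section{Convergence of the Block Iteration}\label{sec:conv}

Let Assumption~\ref{ass} hold. We first bound the residual after Algorithm~\ref{alg:res} by the error before it. The difficulty is that $U_s$ is computed from the model $P_s$, so it may point in directions where this model is wrong. The proof shows that, for each row, this cannot happen often.

\begin{lemma}\label{lem:res}
Fix $T$ and a matrix $G$ that is good for $T$. Let $U$ be the output of Algorithm~\ref{alg:res} for $Y=AT$ and $S=TG$. Then $[E(T-U)]\le4[ET]$ and
\[
\Bigl(\EE\,[FA(T-U)]_i^2\Bigr)^{1/2}\le\eta\,\bigl(|P|[ET]\bigr)_i,\qquad i=1,\dots,n,
\]
where the expectation is over $\gamma_1,\dots,\gamma_k$.
\end{lemma}

\begin{proof}
Since $PE=FA$, the matrix $P$ satisfies all constraints on $P_s$. Hence $P_s$ exists, and we define $P_{k+1}$ by the same rule. Every row of $FY-P_sET$ is annihilated by $G$. By \eqref{eq:G1} and \eqref{eq:G2}, the matrix $T$ therefore satisfies the constraints on $U_s$, so these are feasible as well. Averaging gives $[EU]\le w\le3[ET]$, which proves the first claim.

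Fix $i$. Let $a,c_s\in\RR^n$ be the $i$th rows of $P$ and $P_s$, and put
\[
\alpha\coloneqq\|Wa\|_1=(|P|w)_i\le3\bigl(|P|[ET]\bigr)_i .
\]
By H\"older's inequality and minimality,
\[
\|Wc_s\|_1\le n^{1/\ell}\|Wc_s\|_q\le e\|Wa\|_q\le e\alpha .
\]
Moreover, $[FY]_i=[PET]_i\le\alpha$ by \eqref{eq:rows}. The second constraint on $U_s$ thus yields $[FY-P_sEU_s]_i\le4\delta\alpha$. From
\[
FA(T-U)=\frac1k\sum_{s=1}^k\bigl(FY-P_sEU_s+(P_s-P)EU_s\bigr)
\]
we obtain
\begin{equation}\label{eq:split}
[FA(T-U)]_i\le4\delta\alpha+\frac1k\sum_{s=1}^k\beta_s,\qquad
\beta_s\coloneqq\|(c_s-a)^\tT EU_s\|\le4\alpha .
\end{equation}

We compare $\beta_s$ with the observed prediction error $D_s\coloneqq|\langle c_s-a,Ez_s\rangle|$. Since $[EU_s]\le w$, we can write $Ez_s=W\zeta_s$, where $(\zeta_s)_j\coloneqq0$ if $w_j=0$. Given $\gamma_1,\dots,\gamma_{s-1}$, each entry of $\zeta_s$ is a centered Gaussian variable of variance at most one. Its $\ell$th absolute moment is at most $\ell^{\ell/2}$, so that
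\begin{equation}\label{eq:zeta}
\EE\|\zeta_s\|_\ell^2\le\bigl(n\,\ell^{\ell/2}\bigr)^{2/\ell}\le e^2\ell .
\end{equation}
The next model is exact on $z_s$, that is, $\langle c_{s+1},Ez_s\rangle=\langle a,Ez_s\rangle$. Hence
\[
D_s=|\langle W(c_s-c_{s+1}),\zeta_s\rangle|\le\|W(c_{s+1}-c_s)\|_q\,\|\zeta_s\|_\ell .
\]
The affine subspaces over which the vectors $Wc_s$ are minimal decrease with $s$. Therefore \eqref{eq:convex} telescopes to
\[
\sum_{s=1}^k\|W(c_{s+1}-c_s)\|_q^2\le\ell\,\|Wc_{k+1}\|_q^2\le\ell\alpha^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:zeta},
\begin{equation}\label{eq:regret}
\Bigl\|\sum_{s=1}^kD_s\Bigr\|_{L^2}\le e\,\ell\alpha\sqrt k .
\end{equation}

Given $\gamma_1,\dots,\gamma_{s-1}$, the number $\beta_s$ is fixed and $D_s$ is the modulus of an $\cN(0,\beta_s^2)$ variable. Thus the variables $D_s-\sqrt{2/\pi}\,\beta_s$ are martingale differences with conditional variance $(1-2/\pi)\beta_s^2\le6\alpha^2$. Together with \eqref{eq:regret} and $\ell\ge2$, this gives
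\[
\Bigl\|\frac1k\sum_{s=1}^k\beta_s\Bigr\|_{L^2}
\le\sqrt{\frac\pi2}\,\bigl(e\ell+\sqrt6\bigr)\frac{\alpha}{\sqrt k}
\le\frac{5\ell\alpha}{\sqrt k}.
\]
Since $4\delta\le16\ell/\sqrt k$, the $L^2$ norm of the left-hand side of \eqref{eq:split} is at most $21\ell\alpha/\sqrt k\le\eta(|P|[ET])_i$.
\end{proof}

The second step works in the opposite direction and bounds the new error by the residual.

\begin{lemma}\label{lem:err}
Fix $T$ and a matrix $G$ that is good for $T$. Let $U$ be the output of Algorithm~\ref{alg:err} for $Y=AT$ and $S=TG$. Then
\[
[E(T-U)]\le4[ET]\qquad\text{and}\qquad[E(T-U)]\le\eta\,|Q|[FAT].
\]
\end{lemma}

\begin{proof}
Since $QFY=ET$, the matrix $Q$ satisfies the constraint on $H$. Hence $|H|[FY]\le|Q|[FY]$. Furthermore, $w\le3[ET]\le3|Q|[FY]$. Every row of $ET-HFY$ is annihilated by $G$, so \eqref{eq:G1} and \eqref{eq:G2} show that $T$ satisfies the constraints on $U$. The first claim now follows from $[EU]\le w$. As both $T$ and $U$ satisfy the second constraint,
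\[
[E(T-U)]\le2\delta\bigl(|H|[FY]+w\bigr)\le8\delta\,|Q|[FY]\le\eta\,|Q|[FY].\qedhere
\]
\end{proof}

Combining the two lemmas gives linear convergence, as long as the sketching matrices are independent of the unknown.

\begin{theorem}\label{thm:block}
Let $G_1,\dots,G_{2N}$ be independent Gaussian matrices, and let $X$ be independent of them. Then there is an event $\cG$ of probability at least $1-2N(2n+1)e^{-k/8}$ such that the output of the block iteration satisfies
\[
\EE\bigl(\mathbf 1_{\cG}\|X-\widehat X\|_\fro^2\bigr)\le n\,4^{-N}\,\EE\|X\|_\fro^2 .
\]
\end{theorem}

\begin{proof}
Let $T_t$ be the error after $t$ steps, with $T_0=X$. Let $\cG_t$ be the event that $G_s$ is good for $T_{s-1}$ for all $s\le t$, and put $\cG\coloneqq\cG_{2N}$. Since $G_s$ is independent of $T_{s-1}$, Lemma~\ref{lem:good} gives the bound on $\PP(\cG)$. Define $u_t,v_t\in\RR^n$ by
\[
(u_t)_i\coloneqq\bigl\|\mathbf 1_{\cG_t}[ET_t]_i\bigr\|_{L^2},\qquad
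(v_t)_i\coloneqq\bigl\|\mathbf 1_{\cG_t}[FAT_t]_i\bigr\|_{L^2}.
\]
We have $\|u_t\|^2=\EE(\mathbf 1_{\cG_t}\|T_t\|_\fro^2)$, because $E^\tT E=I_d$. The identities $ET_t=QFAT_t$ and $FAT_t=PET_t$ imply
\begin{equation}\label{eq:uv}
\|u_t\|\le\|Q\|\|v_t\|,\qquad\|v_t\|\le\|P\|\|u_t\|.
\end{equation}

Let $t$ be even. We apply Lemmas~\ref{lem:res} and~\ref{lem:err} conditionally on the input of the respective step. By Minkowski's inequality,
\[
v_{t+1}\le\eta|P|u_t,\qquad u_{t+1}\le4u_t,\qquad
u_{t+2}\le\eta|Q|v_{t+1},\qquad u_{t+2}\le4u_{t+1}.
\]
Recall that $\eta\le1/(8\sqrt\kappa)$. Using \eqref{eq:uv}, we obtain in the three cases of Assumption~\ref{ass}
\begin{align*}
\text{a)}\quad&\|u_{t+2}\|_p\le\eta^2\bigl\||Q||P|\bigr\|_p\|u_t\|_p\le\tfrac12\|u_t\|_p,\\
\text{b)}\quad&\|u_{t+2}\|\le4\|Q\|\|v_{t+1}\|\le4\eta\|Q\|\bigl\||P|\bigr\|\|u_t\|\le\tfrac12\|u_t\|,\\
\text{c)}\quad&\|u_{t+2}\|\le\eta\bigl\||Q|\bigr\|\|P\|\|u_{t+1}\|\le4\eta\sqrt\kappa\,\|u_t\|\le\tfrac12\|u_t\|.
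\end{align*}
Passing from $\ell_2$ to $\ell_p$ and back costs a factor of at most $\sqrt n$ in total. Hence $\|u_{2N}\|\le\sqrt n\,2^{-N}\|u_0\|$ in every case.
\end{proof}

\section{Complexity Bounds}\label{sec:upper}

In Algorithm~\ref{alg:main}, the unknown $X$ depends on the sketching matrices through $\theta$. This dependence is small in total variation, which lets us transfer Theorem~\ref{thm:block} and prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $b\in\RR^d$, and let $0<\varepsilon\le\frac12$. There is an adjoint-free algorithm that, in exact arithmetic, uses at most
\[
\min\bigl\{d,\;C\kappa\log^3n\,\log(n/\varepsilon)\bigr\}
\]
products and returns $\hat x$ with $\|\hat x-A^{-1}b\|\le\varepsilon\|A^{-1}b\|$ with probability at least $1-1/n$. The constant $C$ is absolute.
\end{theorem}

\begin{proof}
Put $J\coloneqq\lceil\log(1/\varepsilon)/\log n\rceil$. One run of Algorithm~\ref{alg:main}, followed by the computation of a residual, takes
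\[
2+m+N(k+2m)=O(\kappa\log^4n)
\]
products. Hence $J$ runs take $O(\kappa\log^3n\log(n/\varepsilon))$ products. If their cost exceeds $d$, we read $A$ column by column and solve exactly. We may therefore assume that $\kappa$, $2N$, $m$ and $J$ are at most $d\le n$. In particular, $n\ge4$.

Let $x=A^{-1}b\ne0$. We claim that one run satisfies
\begin{equation}\label{eq:onerun}
\PP\bigl(\|\hat x-x\|>\|x\|/n\bigr)\le n^{-2}.
\end{equation}

First, we bound $\sigma$, which is a.s.\ positive and finite. By its definition,
\[
|Ex|\le|Q||Fb|\le n^{-5}\sigma|Q||FAg|\le n^{-5}\sigma|Q||P||Eg| .
\]
Since $\|Eg\|=1$ and $\kappa\le n$, inequality \eqref{eq:crude} gives $\|x\|\le n^{-3}\sigma$. Conversely, let $a_i$ be a nonzero row of $FA$. Then $|(Fb)_i|\le\|a_i\|\|x\|$. A coordinate of $g$ lies in $[-\tau,\tau]$ with probability at most $\tau\sqrt d$. Taking $\tau=n^{-5}$ and a union bound over the rows, we obtain
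\begin{equation}\label{eq:sigma}
\PP\bigl(\sigma>n^{10}\|x\|\bigr)\le n^{-3}.
\end{equation}

Next, suppose that the block iteration is run for $X=Z$. Then Theorem~\ref{thm:block} applies with $\EE\|X\|_\fro^2=dm\le n^2$, and $2N(2n+1)e^{-k/8}\le n^{-3}$ by \eqref{eq:param}. By Markov's inequality, the event
\[
\mathcal B\coloneqq\bigl\{\|X-\widehat X\|_\fro>n^32^{-N}\bigr\}
\]
has probability at most $2n^{-3}$. For fixed $A$, this event is determined by $X$, the matrices $G_t$, and the fresh vectors $\gamma_s$.

In the actual run, condition on $g$ and on all $G_t$. Then $X$ is a Gaussian matrix shifted by the fixed matrix $\sigma^{-1}x\theta^\tT$, whose Frobenius norm is at most $n^{-3}$. Such a shift changes the law of a Gaussian matrix by at most $n^{-3}$ in total variation. Hence $\PP(\mathcal B)\le3n^{-3}$ in the actual run.

Finally, $\hat x-x=\sigma(\widehat X-X)\theta$. Outside $\mathcal B$ and the event in \eqref{eq:sigma}, we have
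\[
\|\hat x-x\|\le n^{13}2^{-N}\|x\|\le\|x\|/n .
\]
As $4n^{-3}\le n^{-2}$, this proves \eqref{eq:onerun}.

Now use iterative refinement. Starting from $x_0=0$, let $x_{j+1}-x_j$ be the output of an independent run for the right-hand side $b-Ax_j$, and stop if this residual vanishes. With probability at least $1-Jn^{-2}\ge1-1/n$, every run reduces the error by a factor $n$. Then $\|x_J-x\|\le\varepsilon\|x\|$.
\end{proof}

We now translate Assumption~\ref{ass} into familiar terms. For $p\in\{1,\infty\}$, we set $p^*=\infty$ and $d^{2/p^*}=1$.

\begin{corollary}\label{cor:main}
Let $A$ be invertible, let $\kappa\ge1$ be known, and put $\Lambda\coloneqq\log^3d\,\log(d/\varepsilon)$. In exact arithmetic, \eqref{eq:system} can be solved to relative Euclidean error $\varepsilon\le\frac12$, with probability at least $1-1/d$, using
\begin{itemize}
\item[\textup{i)}] $O(\kappa\Lambda)$ forward products if $\bigl\||A^{-1}||A|\bigr\|_p\le\kappa$ for some $p\in[1,\infty]$;
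\item[\textup{ii)}] $O(\kappa d^{2/p^*}\Lambda)$ forward products if $\kappa_p(A)\le\kappa$ for a given $p\in[1,\infty]$;
\item[\textup{iii)}] $O(\kappa^2\Lambda)$ forward products if $\kappa_2(A)\le\kappa$ and one of $A$, $A^{-1}$ is entrywise nonnegative.
\end{itemize}
\end{corollary}

\begin{proof}
Take $E=F=I_d$. Part i) is case a) of Assumption~\ref{ass}. Part iii) is case b) or c) with $\kappa^2$ in place of $\kappa$.

For ii), let $p'$ be the conjugate exponent of $p$. Every row of a matrix $M\in\RR^{d\times d}$ has $\ell_{p'}$ norm at most $\|M\|_p$, so H\"older's inequality gives $\||M|\|_p\le d^{1/p}\|M\|_p$. The same bound for $M^\tT$ and $p'$ gives $\||M|\|_p\le d^{1/p'}\|M\|_p$. Hence $\||A^{-1}||A|\|_p\le d^{2/p^*}\kappa_p(A)$, and i) applies.
\end{proof}

For $p=\infty$, the quantity in i) is Skeel's condition number \cite{Ske}. It is at most $\kappa_\infty(A)$ and does not change when the rows of $A$ are rescaled. The freedom in $E$ and $F$ covers other norms as well.

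\begin{corollary}\label{cor:poly}
Let $E,F\in\RR^{n\times d}$ be known injective matrices, and define $\|v\|_{\mathcal X}\coloneqq\|Ev\|_\infty$ and $\|v\|_{\mathcal Y}\coloneqq\|Fv\|_\infty$. Suppose that
\[
\|A\|_{\mathcal X\to\mathcal Y}\,\|A^{-1}\|_{\mathcal Y\to\mathcal X}\le\kappa
\]
for a known $\kappa$. Then, in exact arithmetic, $O(\kappa\log^3n\,\log(n/\varepsilon))$ forward products give $\|\hat x-x\|_{\mathcal X}\le\varepsilon\|x\|_{\mathcal X}$ with probability at least $1-1/n$.
\end{corollary}

\begin{proof}
After the known substitution $x=(E^\tT E)^{-1/2}x'$, we may assume $E^\tT E=I_d$. By the Hahn--Banach theorem, each functional $v\mapsto(FAv)_i$ has the form $\langle c,Ev\rangle$ with $\|c\|_1\le\|A\|_{\mathcal X\to\mathcal Y}$. These vectors $c$ are the rows of a matrix $P$ with $FA=PE$ and $\|P\|_\infty\le\|A\|_{\mathcal X\to\mathcal Y}$. The same argument for $A^{-1}$ gives $Q$, and case a) holds with $p=\infty$. Since $\|v\|_{\mathcal X}\le\|v\|\le\sqrt n\|v\|_{\mathcal X}$, it suffices to apply Theorem~\ref{thm:main} with accuracy $\varepsilon/\sqrt n$.
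\end{proof}

\begin{remark}[H\"older Norms]
A discrete H\"older norm of fixed order on a grid with $d$ points, in a fixed space dimension, is the maximum of $O(d^2)$ linear functionals. Hence Corollary~\ref{cor:poly} gives a polylogarithmic number of products for every family of discretizations that is uniformly bounded and uniformly invertible between such norms.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Orthogonal matrices are the known source of hardness for adjoint-free methods \cite{NRT,DEM}. We use this fact in the following form.

\begin{lemma}\label{lem:haar}
Let $O\in\RR^{r\times r}$ be a Haar distributed orthogonal matrix. If an algorithm makes $t$ forward products with $O$ and returns $\hat v$ with $\PP(\|\hat v-O^\tT e_1\|\le\frac12)\ge\frac12$, then $t\ge3r/8-1$.
\end{lemma}

It remains to fit as large an orthogonal block as possible into each class. For the $p$-norms, we use the classical estimate behind Euclidean sections of $\ell_s^d$, cf.\ \cite{FLM}. Both lemmas are proved in Appendix~\ref{sec:proofs}.

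\begin{lemma}\label{lem:section}
For $2\le s<\infty$ and $1\le r\le d/4$, there is $V\in\RR^{d\times r}$ with $V^\tT V=I_r$ and
\[
\|V\|_{2\to s}\le2\bigl(\sqrt r+\sqrt s\,d^{1/s}\bigr)/\sqrt d .
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Consider one of the following classes of invertible matrices in $\RR^{d\times d}$, with the associated number $\mu$:
\begin{itemize}
\item[\textup{i)}] $\kappa_p(A)\le\kappa$, where $p\in\{1,\infty\}$ and $\kappa\ge1$, with $\mu=\min\{d,\kappa\}$;
\item[\textup{ii)}] $\kappa_p(A)\le\kappa$, where $1<p<\infty$ and $\kappa\ge100p^*$, with $\mu=\min\{d,\kappa d^{2/p^*}\}$;
\item[\textup{iii)}] $A\ge0$ and $\kappa_2(A)\le\kappa$, where $\kappa\ge2$, with $\mu=\min\{d,\kappa^2/\log\kappa\}$.
\end{itemize}
Suppose that an adjoint-free algorithm achieves $\|\hat x-x\|\le\frac12\|x\|$ with probability at least $\frac23$ for every $A$ in the class and every $b$. Then it uses at least $\mu/200-2$ products.
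\end{theorem}

\begin{proof}
We may assume $\mu\ge400$. In each case, we choose $r\ge\lfloor\mu/72\rfloor$ and fixed matrices $V\in\RR^{d\times r}$ and $A_0\in\RR^{d\times d}$ with $V^\tT V=I_r$ and $A_0V=0$. For a Haar distributed $O$, put
\[
A\coloneqq A_0+VOV^\tT,\qquad b\coloneqq Ve_1 .
\]
The solution $x=VO^\tT e_1$ has norm one, and $\|V^\tT\hat x-O^\tT e_1\|\le\|\hat x-x\|$. A product with $A$ can be simulated by one product with $O$. If $A$ belongs to the class with probability at least $\frac56$, then Lemma~\ref{lem:haar} gives the lower bound $3r/8-1\ge\mu/200-2$.

For i), let $r\coloneqq\lfloor\mu\rfloor$, let $V$ consist of the first $r$ columns of $I_d$, and let $A_0\coloneqq I_d-VV^\tT$. All rows and columns of $A$ and of $A^{-1}=A^\tT$ have $\ell_1$ norm at most $\sqrt r$. Hence $\kappa_p(A)\le r\le\kappa$.

For ii), let $r\coloneqq\lfloor\mu/64\rfloor$ and $s\coloneqq p^*$. Take $V$ from Lemma~\ref{lem:section} and $A_0\coloneqq I_d-VV^\tT$. Then $A=I_d+V(O-I_r)V^\tT$ is orthogonal. Since $\|V^\tT\|_{s\to2}\le d^{1/2-1/s}$,
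\[
\|A\|_s\le1+4\sqrt s+4\sqrt r\,d^{-1/s}\le\tfrac12\sqrt\kappa+\tfrac12\sqrt\kappa=\sqrt\kappa .
\]
The same bound holds for $A^\tT=A^{-1}$. By duality, both bounds also hold for the conjugate exponent of $s$. Hence $\kappa_p(A)\le\kappa$.

For iii), let $r\coloneqq\lfloor\mu/72\rfloor\ge5$ and $\tau\coloneqq3\sqrt{(\log r)/r}$. Let $u\in\RR^d$ be the indicator vector of the first $2r$ coordinates, and put
\[
V\coloneqq\tfrac1{\sqrt2}(I_r,\,-I_r,\,0)^\tT,\qquad A_0\coloneqq I_d-VV^\tT+\tfrac\tau2uu^\tT .
\]
The matrix $I_d-VV^\tT$ is nonnegative, so $A\ge0$ whenever all $|O_{ij}|\le\tau$. By the standard tail bound on the sphere, this fails with probability at most $2r^2e^{-r\tau^2/2}=2r^{-5/2}<\frac16$. Since $V^\tT u=0$, the singular values of $A$ are $1$ and $1+\tau r$. Finally, $\log r\le2\log\kappa$ gives $1+\tau r\le1+\kappa/2\le\kappa$.
\end{proof}

Since $d$ products always suffice, Corollary~\ref{cor:main} and Theorem~\ref{thm:lower} prove the table in the introduction.

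\section{Connection to Generalized Quotients}\label{sec:quot}

One of the problems treated in \cite{BMSS} is the generalized operator norm $\max_{v\ne0}\|Av\|/\|Bv\|$. For an invertible square matrix $B$, which need not be symmetric, it equals $\|AB^{-1}\|$. If $B$ satisfies one of the assumptions of Corollary~\ref{cor:main}, we obtain accurate forward products with $AB^{-1}$ from forward products with $A$ and $B$. This removes the denominator, but does not by itself make the Euclidean problem cheap. In the maximum norm, it does. We use Indyk's Cauchy sketch \cite{Ind}.

\begin{corollary}
Let $A,B\in\RR^{d\times d}$ with $\kappa_\infty(B)\le\kappa$ for a known $\kappa$. In exact arithmetic, the value
\[
\mathcal R_\infty\coloneqq\max_{v\ne0}\frac{\|Av\|_\infty}{\|Bv\|_\infty}
\]
can be computed within a factor two, with probability at least $\frac23$, from $O(\log d)$ forward products with $A$ and $O(\kappa\log^5d)$ forward products with $B$.
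\end{corollary}

\begin{proof}
We may assume that $d$ exceeds an absolute constant. Draw $J=O(\log d)$ vectors $b_j$ with independent standard Cauchy entries. The median of $|(AB^{-1}b_j)_i|$ is the $\ell_1$ norm of the $i$th row of $AB^{-1}$, and the largest of these norms is $\mathcal R_\infty$. By Hoeffding's inequality, with probability at least $0.9$ the empirical medians over $j$ have relative error at most $\frac14$ for all $i$. With probability at least $1-J/d$, we also have $\|b_j\|_\infty\le d^2$ for all $j$.

If $\kappa>d$, read $B$ and solve $Bx_j=b_j$ exactly. Otherwise, use Corollary~\ref{cor:main} with $\varepsilon=d^{-4}/4$. All solves succeed with probability at least $1-J/d$. In this case,
\[
\|B\hat x_j-b_j\|_\infty\le\varepsilon\sqrt d\,\kappa\,\|b_j\|_\infty\le\tfrac14,
\]
and therefore $\|A\hat x_j-AB^{-1}b_j\|_\infty\le\mathcal R_\infty/4$. Thus $\max_i\operatorname{median}_j|(A\hat x_j)_i|$ lies between $\frac12\mathcal R_\infty$ and $\frac32\mathcal R_\infty$.
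\end{proof}

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
For a fixed nonzero row vector $f$, the variable $\|fG\|^2/\|f\|^2$ is $\chi^2$ distributed with $k$ degrees of freedom. It lies outside $[k/4,9k/4]$ with probability at most $2e^{-k/8}$. Hence \eqref{eq:G1} fails with probability at most $2ne^{-k/8}$.

Let $K$ be the convex hull of the normalized nonzero rows of $ET$ and $FAT$ and their negatives. There are at most $4n$ such vectors, so for $\gamma\sim\cN(0,I_m)$ we have
\[
\EE\max_{f\in K}\langle f,\gamma\rangle\le\sqrt{2\log(4n)}\le\sqrt{2\ell}.
\]
If $f$ violates \eqref{eq:G2}, then $f/\|f\|$ belongs to $\mathcal S\coloneqq\delta^{-1}K\cap\mathbb S^{m-1}$ and is annihilated by $G$. We may assume that $\mathcal S$ is nonempty. Gordon's inequality \cite{Gor} states that, for a closed subset $\mathcal S$ of the sphere,
\[
\EE\min_{f\in\mathcal S}\|fG\|\ge\frac{k}{\sqrt{k+1}}-\EE\max_{f\in\mathcal S}\langle f,\gamma\rangle .
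\]
Here the right-hand side is at least $\frac34\sqrt k-\sqrt{2\ell}/\delta=\frac12\sqrt k$. The minimum is a $1$-Lipschitz function of $G$ in the Frobenius norm. By Gaussian concentration, it vanishes with probability at most $e^{-k/8}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:haar}]
We may assume $t<r$ and fix the random seed of the algorithm. By orthogonalizing and padding, we may also assume that the queries $y_1,\dots,y_t$ are orthonormal. Choose a further orthonormal vector $y_{t+1}$, determined by the answers, such that $\hat v\in\operatorname{span}\{y_1,\dots,y_{t+1}\}$.

By the invariance of the Haar measure, given the earlier answers, $Oy_s$ is uniform on the unit sphere of $\{Oy_1,\dots,Oy_{s-1}\}^\perp$. Thus $Oy_1,\dots,Oy_{t+1}$ span a uniformly distributed subspace, and its orthogonal projector $\Pi$ satisfies $\EE\|\Pi e_1\|^2=(t+1)/r$. This subspace contains $O\hat v$, so $\|O\hat v-e_1\|\le\frac12$ implies $\|\Pi e_1\|^2\ge\frac34$. Markov's inequality gives $\frac12\le\frac{4(t+1)}{3r}$.
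\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:section}]
Let $\Gamma\in\RR^{d\times r}$ be Gaussian and let $\gamma\sim\cN(0,I_d)$. The inequalities of Chevet and Gordon \cite{Gor85} give, for $s\ge2$,
\[
\EE\|\Gamma\|_{2\to s}\le\sqrt r+\EE\|\gamma\|_s\le\sqrt r+\sqrt s\,d^{1/s},\qquad
\EE\,\sigma_{\min}(\Gamma)\ge\sqrt d-\sqrt r\ge\tfrac12\sqrt d .
\]
The matrix $V\coloneqq\Gamma(\Gamma^\tT\Gamma)^{-1/2}$ has orthonormal columns and is independent of $\Gamma^\tT\Gamma$ by rotation invariance. Moreover, $\|V\|_{2\to s}\,\sigma_{\min}(\Gamma)\le\|\Gamma\|_{2\to s}$. Taking expectations shows that $\EE\|V\|_{2\to s}$ obeys the asserted bound, and hence so does some realization of $V$.
\end{proof}

\end{document}
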